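\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S^{n-1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Which training sets have stability of accuracy?]{Which training sets have stability of accuracy?\\ A roundness condition and the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The accuracy of a classifier can fall while its cross-entropy loss decreases. Berlyand, Jabin and Safsten, and then Shmalo, gave doubling conditions on the training set that limit this fall once most objects are classified with high confidence. We ask which training sets have stability of accuracy for every separable labeling with no assumption on confidence, and how stable a set of $N$ objects can be. With three hidden layers, no finite set is stable in this sense. For one trained layer and two classes we answer both questions.

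First, for data on the unit sphere of $\R^n$, the largest fall in accuracy along gradient flow is bounded above and below by one label-free quantity, which measures how far the zonoid of the data is from a ball. For distributions with no mass on hyperplanes, normalized or not, accuracy never falls if and only if the symmetrized distribution is rotation invariant.

Second, the least possible instability of $N$ unit vectors in general position is of exact order $N^{-\frac12-\frac1{2(n-1)}}$ for fixed $n\ge3$, and is zero for $n=2$. When $N$ is a large fixed power of $n$, it is of exact order $\sqrt{n/N}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A classifier is trained by decreasing a loss, but it is judged by its accuracy. \emph{Stability of accuracy} \cite{BJS,Sh} is the property that high accuracy at a time $t_0$ is followed by high accuracy at all later times.

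We describe the training data by a probability measure $\mu$ on $\R^n$, $n\ge2$, with finite second moment. The main case is the uniform measure on a finite training set $T$. There are two classes, recorded by labels $y(s)=\pm1$. A network with parameters $\alpha$ produces two outputs $X_1,X_2$, which are passed through softmax. The classification confidence is $\delta X=y\,(X_1-X_2)$, and the cross-entropy loss and the accuracy are
\[
L(\alpha)=\int\log\big(1+e^{-\delta X(s,\alpha)}\big)\,d\mu(s),\qquad
\acc(t)=\mu\{s:\delta X(s,\alpha(t))>0\}.
\]
Training is by gradient flow, $\dot\alpha=-\nabla L(\alpha)$.

The aim of \cite{Sh} is a condition for stability that concerns only the training set. Its uniform doubling condition involves the positions of the objects and not their labels. The stability theorem of \cite{Sh}, however, also assumes that $\delta X$ is large on most of $T$ at time $t_0$, and it gives only a sufficient condition. This suggests the following question.

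\medskip
\noindent\textbf{Question.} \emph{For which unlabeled training sets does high accuracy, by itself, persist during training, whatever the separable labeling? If we may place $N$ objects as we like, how small can we make the largest fall in accuracy?}
\medskip

With enough trained hidden layers, accuracy can fall from $1$ to $1/N$ on every set of $N$ objects (Proposition \ref{prop:deep}). The geometry of the data matters when one layer is trained, as in logistic regression or in training a last layer on frozen features. In that case $X_i=w_i\cdot s$. With $w=w_1-w_2$ we have $\delta X=y(s)\,w\cdot s$, and after rescaling time by a factor $2$,
\begin{equation}\label{eq:flow}
\dot w=\int\frac{y(s)\,s}{1+e^{y(s)\,w\cdot s}}\,d\mu(s).
\end{equation}
A trained bias amounts to an extra constant feature; see Remark \ref{rem:bias}. We call a nonzero vector $u$ \emph{regular} if $\mu(u^\perp)=0$. By Fubini's theorem, almost every $u$ is regular if $\mu(\{0\})=0$. The \emph{separable labelings} are $y(s)=\sgn(u\cdot s)$ with $u$ a regular unit vector.

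\begin{defn}
The \emph{instability} $\Delta=\Delta(\mu)$ is the supremum of $\acc(t_0)-\acc(t)$ over all separable labelings, all solutions of \eqref{eq:flow} and all $t\ge t_0$. We write $\Delta_0$ for the same supremum restricted to $\acc(t_0)=1$. Thus $\Delta_0\le\Delta$.
\end{defn}

Our answer is expressed through the zonoid of $\mu$, the compact convex set
\[
Z=\Big\{\int f(s)\,s\,d\mu(s):\ |f|\le1\Big\}.
\]
We prove quantitative forms of the two implications
\[
\text{small }\Delta_0\ \longrightarrow\ Z\text{ is nearly a ball}\ \longrightarrow\ \text{small }\Delta .
\]
The first rests on a convexity argument. The second rests on a formula that expresses the gradient of the loss, at every scale of $w$, as an average of boundary points of $Z$. Together they turn the question into one about irregularities of distribution, which we solve up to constant factors.

For example, take $N$ unit vectors in general position in $\R^3$, with $N$ large. There is always a perfect classifier from which training goes on to misclassify $cN^{1/4}$ of them. For a well chosen set, the number of correctly classified objects never falls by more than $CN^{1/4}$.

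\section{Motivation and some examples}

For regular $u$, define the \emph{signed mean}
\[
m(u)=\int\sgn(u\cdot s)\,s\,d\mu(s).
\]
At $w=0$ the right side of \eqref{eq:flow} is $m(u)/2$. A perfect classifier of small norm is therefore turned toward $m(u)$, and it acquires the errors of $m(u)$. Lemma \ref{lem:first} makes this precise.

\begin{ex}[Doubling on slabs is not enough]
Let $\mu$ be the image of the uniform measure on $\mathbb S^2$ under $A=\operatorname{diag}(M,1,1)$. Every nonzero linear functional of $s$ is uniformly distributed on an interval. So if $S_\kappa$ denotes a slab $S$ widened about its center by a factor $\kappa>1$, then
\[
\mu(S_\kappa)\ge\min\{1,\tfrac{\kappa+1}2\,\mu(S)\}.
\]
Thus the untruncated doubling condition of \cite{Sh} holds at all scales, with constants independent of $M$.

Now choose $u$ so that $Au$ is a positive multiple of $u'=(\sin\eta,\cos\eta,0)$, with $\eta>0$ small. Then $m(u)=Au'/2$, which misclassifies a mass $\angle(u',A^2u')/\pi$. This tends to $\frac12-\frac\eta\pi$ as $M\to\infty$. Accuracy can therefore fall from $1$ to nearly $\frac12$.
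\end{ex}

\begin{ex}[Sets on which accuracy never falls]\label{ex:root}
Let $T$ consist of $N$ pairwise non-parallel unit vectors, and suppose that $T\cup(-T)$ is invariant under reflection in $s^\perp$ for each $s\in T$. We claim that $\Delta=0$.

Put $P=\{z\in T\cup(-T):u\cdot z>0\}$, so that $\dot w=\frac1N\sum_{z\in P}z/(1+e^{w\cdot z})$. Suppose $x\in P$ and $w\cdot x=0$. If $z\in P$ and $z\cdot x<0$, then the mirror image $z-2(z\cdot x)x$ lies in $P\setminus\{x\}$, and its contribution to $\dot w\cdot x$ cancels that of $z$. Hence $\dot w\cdot x\ge1/(2N)$, so a positive confidence can never reach zero.

In $\R^2$, the points $(\cos\frac{\pi j}N,\sin\frac{\pi j}N)$, $0\le j<N$, form such a set. Adding $e_3,\dots,e_n$ gives arbitrarily large spanning examples in $\R^n$. A lower bound on instability must therefore assume some non-degeneracy.
\end{ex}

The next statement concerns the networks of \cite{Sh}, in which each layer is an affine map followed by the coordinatewise absolute value. It shows that, for such networks, no condition on the data can replace all hypotheses on the parameters. It is proved in Appendix \ref{app}.

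\begin{prop}\label{prop:deep}
Let $T\subset\R^n$ have $N$ objects with positive weights and arbitrary labels, and let $s_0\in T$. For the network with hidden widths $N,3,2$, there is a gradient flow trajectory with $\acc(0)=1$ and $\acc(t)=\mu(s_0)$ for some $t>0$.
\end{prop}

\section{Main results}

Until Section \ref{sec:rigid} we assume, unless stated otherwise, that the data are normalized, meaning that $\mu$ is carried by the unit sphere $\Sp$. Let $\omega$ be the uniform probability measure on $\Sp$, and put $R=R_n=\int|s_1|\,d\omega\le n^{-1/2}$. The signed mean of $\omega$ is $Ru/|u|$.

\begin{defn}
The \emph{roundness defect} of $\mu$ is
\[
D=D(\mu)=\sup\{|m(u)-Ru|:\ u\text{ a regular unit vector}\}.
\]
We write $b=b(\mu)$ for the supremum of $\mu(u^\perp)$ over all unit vectors $u$.
\end{defn}

A set of $N\ge n$ unit vectors is \emph{in general position} if any $n$ of them are linearly independent. Almost every set is of this kind. Such sets always carry equal weights below.

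\begin{thm}[Condition for stability]\label{thm:main}
For every probability measure $\mu$ on $\Sp$,
\[
\tfrac18D-b\ \le\ \Delta_0\ \le\ \Delta\ \le\ 13\sqrt n\,D .
\]
For $N$ points in general position, $b$ may be replaced by $\sqrt n/(2N)$.
\end{thm}

Let $\Delta^*(n,N)$ be the infimum of $\Delta$ over all sets of $N$ unit vectors in general position in $\R^n$. Example \ref{ex:root} shows that $\Delta^*(2,N)=0$.

\begin{thm}[Optimal rate]\label{thm:rate}\leavevmode
\begin{enumerate}
\item Let $n\ge3$ and $N\ge n$. Every set of $N$ unit vectors in general position satisfies
\[
\Delta_0\ge\frac{1}{24\,n^{1/4}}\,N^{-\frac12-\frac1{2(n-1)}}-\frac{\sqrt n}{2N},
\]
and some such set satisfies $\Delta\le C_nN^{-\frac12-\frac1{2(n-1)}}$. Hence, for fixed $n$ and $N\to\infty$,
\[
\Delta^*(n,N)\asymp N^{-\frac12-\frac1{2(n-1)}} .
\]
\item For each integer $k\ge10$ there are $c_k>0$ and $n_k$ such that, whenever $n\ge n_k$ and $n^{10}\le N\le n^k$,
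\[
c_k\sqrt{n/N}\ \le\ \Delta^*(n,N)\ \le\ C\sqrt{n/N}.
\]
Here $C$ is an absolute constant. The lower bound holds for $\Delta_0$ as well, and the upper bound holds in expectation for independent uniform points.
\end{enumerate}
\end{thm}

\subsection{Interpretation of the constant $D$}

The support function of $Z$ is $h(u)=\int|u\cdot s|\,d\mu$, and $m=\nabla h$ at regular points. So $D$ is a $C^1$ distance between the support functions of $Z$ and of the ball of radius $R$. It does not involve labels or parameters.

For $n\ge3$ and $N$ large in terms of $n$, Lemma \ref{lem:beck} shows that $\sqrt n/(2N)\le D/16$. Every set of that size in general position then satisfies
\[
D/16\le\Delta_0\le\Delta\le13\sqrt n\,D .
\]
In fixed dimension, smallness of $D$ is thus necessary and sufficient for stability. The factor $\sqrt n$ cannot be lowered, by Theorem \ref{thm:rate}(2) and Lemma \ref{lem:random}.

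A random sample in fixed dimension has $D$, and hence $\Delta$, at least of order $N^{-1/2}$ by the central limit theorem. A well designed set does better by a power of $N$. In the range of Theorem \ref{thm:rate}(2), design gains only a bounded factor.

\begin{remark}[Biases]\label{rem:bias}
Up to a rescaling of $w$ and $t$, training with a bias is the same as training on the points $(s,1)/\sqrt2\in\mathbb S^n$. Taking $u=e_{n+1}$ gives $D\ge2^{-1/2}-R_{n+1}>\frac15$, since $R_{n+1}\le\frac12$. So with a bias every normalized training set has $\Delta_0\ge\frac1{40}-b$, where $b$ now refers to affine hyperplanes.
\end{remark}

\begin{remark}[Scope]
The lower bounds come from initial weights of small norm. The confidence hypothesis of \cite{BJS,Sh} excludes these, so there is no conflict with those results. We treat two classes only. We do not determine the order of $\Delta^*$ uniformly in all $n$ and $N$; in particular the range $N<n^{10}$ is left open.
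\end{remark}

\section{Previous results on stability and on zonoids}

The theorems of \cite{BJS,Sh} bound the loss at time $t_0$ and then use the inequality $1-\acc\le L/\log2$. They cover deep networks and any method that decreases the loss, which our Theorem \ref{thm:main} does not. On the other hand, if the assumed confidence level is $\eta$, the error bound in \cite{Sh} is at least $\log(1+e^{-\eta})/\log2$, which tends to $1$ as $\eta\to0$. Our bounds hold however large the loss is.

Lin and Zhang \cite{LZ} showed that for spherically symmetric data the angle between $w(t)$ and $u$ is non-increasing along \eqref{eq:flow}. This is essentially the case $D=0$ of our upper bound and the easy direction of Theorem \ref{thm:rigid}. Vijaykumar and Lazar Reich \cite{VL} proved a related statement for norm-constrained minimizers. Gusev, Golikov and Yarotsky \cite{GGY} study the squared loss with isotropic inputs. For one layer they observe that the trajectory is a segment, so that the fall in accuracy is at most the error of the least-squares classifier. Lemma \ref{lem:traj} is an approximate counterpart for cross-entropy. They also give a synthetic task on which the accuracy of a two-layer linear network falls from nearly $1$ to nearly $0$. The classifier $m(u)$ is Hebb's rule, whose error on random data was computed by Vallet \cite{Va}. We know of no earlier converse to the result of \cite{LZ}, and of no lower bound on the fall in accuracy that holds for all sets in general position.

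The exponent $\frac12+\frac1{2(n-1)}$ is that of Beck's lower bound for spherical caps \cite{Be} and Matou\v sek's upper bound for half-spaces \cite{Ma95}. Approximation of zonoids by sums of segments was studied in \cite{BLM,Ma96}. Siegel \cite{Si} also approximates derivatives, with this exponent and with unequal weights. Our estimates of $D$ adapt these methods: Lemma \ref{lem:beck} follows the power series proof of Beck's bound due to Bilyk and Brauchart \cite{BB}, and Lemma \ref{lem:design} follows the partial coloring method of \cite{Ma95,Ma96}. The new steps are the two-sided comparison of $D$ with instability, the high-dimensional lower bound, and the converse in Theorem \ref{thm:rigid}.

\section{Proof of main result: stability via roundness}

We first give the lemmas that lead from stability to roundness. Define
\[
\eps=\eps(\mu)=\sup_{u\text{ regular}}\mu\{s:\sgn(u\cdot s)\,m(u)\cdot s<0\}.
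\]

\begin{lem}\label{lem:first}
For every $\mu$, normalized or not, $\eps\le\Delta_0$.
\end{lem}

\begin{proof}
Fix a regular $u$ and its labeling $y$. The function $\Phi(w)=\mu\{y\,w\cdot s<0\}$ is invariant under positive scaling, and it is lower semicontinuous by Fatou's lemma. Let $w^a$ solve \eqref{eq:flow} with $w^a(0)=au$. For $a>0$ the initial accuracy is $1$, so $\Phi(w^a(t))\le\Delta_0$. Letting $a\to0$ gives $\Phi(w^0(t))\le\Delta_0$. Since $w^0(t)/t\to m(u)/2$ as $t\to0$, we obtain $\Phi(m(u))\le\Delta_0$.
\end{proof}

Let $V=\{m(u):u\text{ regular}\}$ and $\rho=\sup_{x\in\partial Z}\dist(x,V)$.

\begin{lem}\label{lem:dense}
We have $\rho\le2b$. For $N$ points in general position, $\rho\le\sqrt n/N$.
\end{lem}

\begin{proof}
A point $x=\int fs\,d\mu$ of $\partial Z$ maximizes $u\cdot x$ over $Z$ for some unit vector $u$. Thus $f=\sgn(u\cdot s)$ almost everywhere off $u^\perp$. If $u_j\to u$ with each $u_j$ regular, dominated convergence gives $\limsup|m(u_j)-x|\le2\mu(u^\perp)\le2b$.

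In general position, $F=T\cap u^\perp$ consists of fewer than $n$ linearly independent vectors. Every choice of signs on $F$ is therefore produced by a small perturbation of $u$ that leaves the other signs unchanged. Choose these signs independently, with means $f(s)$. The resulting random point $v\in V$ satisfies $\E|v-x|^2\le|F|/N^2$.
\end{proof}

\begin{lem}\label{lem:round}
For every probability measure on $\Sp$, $\ D\le8\eps+4\rho$.
\end{lem}

\begin{proof}
Let $u$ be any unit vector and let $z\in Z$ maximize $u\cdot z$. Since $z/2\in Z$ and $Z$ is compact, there is $\lambda\ge0$ such that
\[
x=\tfrac12(z+\lambda u)\in\partial Z .
\]
Take any $v\in V$, and write $v=\int y's\,d\mu$ for the corresponding labeling $y'$. Let $p\in Z$ be obtained by reversing $y'$ on the set $\{y'\,v\cdot s<0\}$. Then $p$ maximizes $v\cdot p$ over $Z$, and $|p-v|\le2\eps$.

The two maximality properties give $v\cdot(z-p)\le0\le u\cdot(z-p)$. Therefore
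\[
(v-\lambda u)\cdot(z-p)\le0 .
\]
So the sum of these two vectors is no longer than their difference:
\[
|z-\lambda u+v-p|\le|v+p-2x| .
\]
It follows that $|z-\lambda u|\le2|v-p|+2|v-x|$. Taking the infimum over $v\in V$, we find
\begin{equation}\label{eq:tang}
\dist(z,\R u)\le\tau:=4\eps+2\rho .
\end{equation}

The derivative of $h$ at $u$ in a direction $a$ is the maximum of $z\cdot a$ over the maximizers $z$. By \eqref{eq:tang}, $h$ is $\tau$-Lipschitz for the geodesic distance on $\Sp$. It is even and $\int h\,d\omega=R$, so $|h-R|\le\pi\tau/2$ on $\Sp$. For a regular unit vector $u$ we may take $z=m(u)$, and $m(u)\cdot u=h(u)$. Hence $|m(u)-Ru|^2\le\tau^2+\pi^2\tau^2/4\le4\tau^2$.
\end{proof}

We turn to the upper bound. We use the fact that the logistic law is a scale mixture of Gaussians \cite{AM,St}: there is a random variable $\zeta>0$ such that, if $g_1$ is an independent standard Gaussian, $\zeta g_1$ has distribution function $1/(1+e^{-x})$. From now on $g$ denotes a standard Gaussian vector in $\R^n$.

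\begin{lem}\label{lem:traj}
Let the labels come from a regular unit vector $u$. For every solution of \eqref{eq:flow} and all $t\ge t_0$, there are $A>0$, $B\ge0$ and a vector $r$ with $|r|\le2D$ such that
\[
w(t)=A\,w(t_0)+B\,(Ru+r).
\]
\end{lem}

\begin{proof}
For $y=\pm1$ we have $2y/(1+e^{yx})=y-\tanh(x/2)$. So \eqref{eq:flow} reads
\begin{equation}\label{eq:tanh}
2\dot w=m(u)-\int\tanh(w\cdot s/2)\,s\,d\mu(s).
\end{equation}
For $|s|=1$ the variable $\zeta g\cdot s$ is logistic, which gives $\tanh(w\cdot s/2)=\E\sgn((w+\zeta g)\cdot s)$. Therefore
\[
\int\tanh(w\cdot s/2)\,s\,d\mu(s)=\E\,m(w+\zeta g).
\]
The same identity holds for $\omega$, and $w+\zeta g$ is almost surely regular. So replacing $\mu$ by $\omega$ changes each of the two terms on the right of \eqref{eq:tanh} by at most $D$.

By symmetry, $\int\tanh(w\cdot s/2)\,s\,d\omega=k(w)w$ for a continuous scalar function $k$, and $0\le k\le1/(2n)$ because $|\tanh x|\le|x|$. Thus
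\begin{equation}\label{eq:approx}
2\dot w=-k(w)\,w+Ru+r(w),\qquad|r(w)|\le2D .
\end{equation}
Variation of constants gives the claim, with $r$ a weighted average of $r(w(\cdot))$ over $[t_0,t]$.
\end{proof}

\begin{lem}\label{lem:wedge}
Let $u$ be a regular unit vector with labeling $y$, and let $|r|\le2D$. Then the set $W=\{s:y(s)(Ru+r)\cdot s<0\}$ satisfies $\mu(W)\le13\sqrt n\,D$.
\end{lem}

\begin{proof}
We may assume $D>0$. Since $\mu(W)$ is lower semicontinuous in $r$, we may also assume that $Ru+r$ is regular. From $|x/|x|-u|\le2|x-u|$ we get, for regular $x$,
\begin{equation}\label{eq:lip}
|m(x)-Ru|\le D+2R\,|x-u| .
\end{equation}
Taking $x=u+r/R$ gives $|m(Ru+r)-m(u)|\le6D$. On $W$ we have $R|u\cdot s|<-y\,r\cdot s$, and so
\begin{equation}\label{eq:markov}
R\int_W|u\cdot s|\,d\mu\le-\int_Wy\,r\cdot s\,d\mu=\tfrac12\,r\cdot\big(m(Ru+r)-m(u)\big)\le6D^2 .
\end{equation}

Next we bound the mass of a slab around $u^\perp$. For $\theta>0$, a one-dimensional Gaussian integral and \eqref{eq:lip} give
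\[
\sqrt{\tfrac2\pi}\int e^{-(u\cdot s)^2/2\theta^2}d\mu
=\E\big[g\cdot m(u+\theta g)\big]
=\E\big[g\cdot(m(u+\theta g)-Ru)\big]\le\sqrt n\,D+2Rn\theta .
\]
Take $\theta=D/(R\sqrt n)$. Then the slab $\{|u\cdot s|\le\theta\}$ has mass at most $3\sqrt{\pi e/2}\,\sqrt n\,D\le7\sqrt n\,D$. By \eqref{eq:markov}, the part of $W$ outside this slab has mass at most $6D^2/(R\theta)=6\sqrt n\,D$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Lemmas \ref{lem:first} and \ref{lem:round} give $\Delta_0\ge D/8-\rho/2$, and Lemma \ref{lem:dense} bounds $\rho$. For the upper bound, Lemma \ref{lem:traj} shows that an object classified correctly at time $t_0$ but not at time $t$ lies in the set $W$ of Lemma \ref{lem:wedge}. Hence $\acc(t_0)-\acc(t)\le13\sqrt n\,D$. \qed

\begin{remark}
The theorem also holds for gradient descent on \eqref{eq:flow} with step sizes $\gamma\in(0,4n)$. By \eqref{eq:approx}, each step multiplies $w$ by $1-\gamma k(w)/2>0$ and adds $\frac\gamma2(Ru+r(w))$, so Lemma \ref{lem:traj} remains true. Lemma \ref{lem:first} follows by considering the first step.
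\end{remark}

\section{Proof of the optimal rates}

Define
\[
\Gamma^2=\int|m(u)-Ru|^2\,d\omega(u)\le D^2,\qquad
M_j=\iint(s\cdot s')^{2j}\,d\mu\,d\mu,\qquad
\omega_j=\prod_{i=0}^{j-1}\frac{2i+1}{2i+n}.
\]
For every unit vector $s'$ we have $\int(s\cdot s')^{2j}d\omega(s)=\omega_j$. This gives the classical inequality
\begin{equation}\label{eq:welch}
M_j-\omega_j=\iint(s\cdot s')^{2j}\,d(\mu-\omega)\,d(\mu-\omega)=\Big\|\int s^{\otimes2j}\,d(\mu-\omega)\Big\|^2\ge0,
\end{equation}
where tensors carry the Euclidean norm.

\begin{lem}\label{lem:beck}
There are absolute constants $a_j\ge\frac14j^{-3/2}$ such that
\begin{equation}\label{eq:series}
\Gamma^2=\frac2\pi\sum_{j\ge1}a_j\,(M_j-\omega_j).
\end{equation}
If $\mu$ is uniform on $N$ points and $\omega_J\le1/(2N)$, then $\Gamma^2\ge1/(2\pi N\sqrt J)$. In particular, for $n\ge3$,
\[
D\ge\Gamma\ge\tfrac13\,n^{-1/4}N^{-\frac12-\frac1{2(n-1)}} .
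\]
\end{lem}

\begin{proof}
We have $\int\sgn(u\cdot s)\sgn(u\cdot s')\,d\omega(u)=\frac2\pi\arcsin(s\cdot s')$ and $\int m(u)\cdot u\,d\omega=R$. Hence
\[
\Gamma^2=\frac2\pi\iint(s\cdot s')\arcsin(s\cdot s')\,d\mu\,d\mu-R^2 ,
\]
and this expression vanishes when $\mu=\omega$. On $[-1,1]$,
\[
x\arcsin x=\sum_{j\ge1}a_jx^{2j},\qquad a_j=\frac{1}{4^{j-1}(2j-1)}\binom{2j-2}{j-1}\ge\frac1{4j^{3/2}} .
\]
This proves \eqref{eq:series}.

For $N$ points, the diagonal terms give $M_j\ge1/N$. So $M_j-\omega_j\ge1/(2N)$ for $j\ge J$. The remaining terms of \eqref{eq:series} are nonnegative, and $\sum_{j\ge J}a_j\ge1/(2\sqrt J)$. This proves the second claim. Finally,
\[
\omega_j\le\exp\Big(-\sum_{i<j}\frac{n-1}{2i+n}\Big)\le(1+2j/n)^{-(n-1)/2},
\]
so we may take $J=\lceil\frac n2(2N)^{2/(n-1)}\rceil\le n(2N)^{2/(n-1)}$.
\end{proof}

The next two lemmas are proved in Appendix \ref{app}.

\begin{lem}\label{lem:random}
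For $N\ge n^2$ independent points with law $\omega$, we have $\E D\le C/\sqrt N$ with $C$ absolute.
\end{lem}

\begin{lem}\label{lem:design}
For $N\ge n\ge3$ there are $N$ unit vectors in general position with $D\le C_nN^{-\frac12-\frac1{2(n-1)}}$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:rate}}

Part (1) follows from Theorem \ref{thm:main} and Lemmas \ref{lem:beck} and \ref{lem:design}. The upper bound in part (2) follows from Theorem \ref{thm:main} and Lemma \ref{lem:random}.

For the lower bound in part (2), Theorem \ref{thm:main} gives only order $N^{-1/2}$. To gain the factor $\sqrt n$, we find a thin slab in which $m(u)$ misclassifies a fixed proportion of the data. Constants below depend only on $k$, and $n$ is large in terms of $k$. By Lemma \ref{lem:first} it suffices to bound $\eps$ from below, and we may assume $\eps\le\sqrt{n/N}$. Lemmas \ref{lem:dense} and \ref{lem:round} then give
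\begin{equation}\label{eq:Dsmall}
D\le12\sqrt{n/N}.
\end{equation}

\emph{Step 1: $\Gamma$ controls all moments.} We have $\omega_{k+1}\le(2k+1)!!\,n^{-k-1}\le1/(2N)$. So Lemma \ref{lem:beck} applies with $J=k+1$ and gives $\Gamma^2\ge8c_1^2/N$ for some $c_1>0$. For $j\le J$, \eqref{eq:series} gives $M_j-\omega_j\le C\Gamma^2$. For $j>J$ we have $M_j\le M_J\le C\Gamma^2+1/(2N)$. After enlarging $C$,
\begin{equation}\label{eq:all}
0\le M_j-\omega_j\le C\,\Gamma^2\qquad\text{for all }j\ge0 .
\end{equation}

\emph{Step 2: choice of the labeling.} Put $\theta=\frac{c_1}{24}\sqrt{n/N}$. For $p=0,\dots,4$, let
\[
\varphi_p(x)=\sgn(x)^p\,\mathbf 1_{|x|\le\theta},\qquad
A_p(g)=\int\varphi_p(g\cdot s)\,s^{\otimes p}\,d(\mu-\omega)(s),
\]
and let $Q=\sum_p\|A_p\|^2$. Expanding $\varphi_p$ in orthonormal Hermite polynomials gives
\[
\E[\varphi_p(g\cdot s)\varphi_p(g\cdot s')]=\sum_l\widehat\varphi_p(l)^2(s\cdot s')^l .
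\]
Only indices $l\equiv p\pmod 2$ occur, and $\sum_l\widehat\varphi_p(l)^2=\mathbb P(|g_1|\le\theta)\le\theta$. By \eqref{eq:welch} and \eqref{eq:all},
\[
\E Q=\sum_{p}\sum_{l\equiv p}\widehat\varphi_p(l)^2\big(M_{(l+p)/2}-\omega_{(l+p)/2}\big)\le C_1\theta\,\Gamma^2 .
\]

Let $u=g/|g|$, and let $v=m(u)-h(u)u$ be the spherical gradient of $h$ at $u$. Then $v\perp u$ and $|v|\le D$. The Poincar\'e inequality on the sphere gives $\E(h(u)-R)^2\le\E|v|^2$, so $\E|v|^2\ge\Gamma^2/2$. The event $\mathcal E=\{n/2\le|g|^2\le2n\}$ is independent of $u$ and has probability at least $\frac12$. Therefore
\[
\E\Big[|v|^2\mathbf 1_{\mathcal E}-\frac{\Gamma^2}8-\frac{Q}{8C_1\theta}\Big]\ge0 .
\]
Fix a regular $g$ at which the expression in brackets is nonnegative. Then $\mathcal E$ holds, and by \eqref{eq:Dsmall},
\begin{equation}\label{eq:choice}
|v|\ge c_1/\sqrt N,\qquad Q\le C\theta n/N .
\end{equation}

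\emph{Step 3: errors in the slab.} Let $S=\{s:|g\cdot s|\le\theta\}$ and $Y(s)=\sqrt n\,\sgn(u\cdot s)\,v\cdot s/|v|$. Since $|g|^2\le2n$, we have $\omega(S)\ge c\theta$. Under $\omega$ conditioned on $S$, the variable $Y$ is $\sqrt{n(1-(u\cdot s)^2)}$ times a coordinate of an independent uniform point of $\mathbb S^{n-2}$. So its moments of orders $1,2,4$ are $0$, $1+o(1)$ and $3+o(1)$ as $n\to\infty$. For $p=0,\dots,4$, \eqref{eq:choice} and $N\ge n^{10}$ give
\[
\frac1{\omega(S)}\Big|\int_SY^p\,d(\mu-\omega)\Big|\le\frac{n^2\sqrt Q}{c\theta}\le Cn^2(n/N)^{1/4}\le Cn^{-1/4}.
\]
Thus $\mu(S)\ge c\theta/2$, and under $\mu$ conditioned on $S$ the moments of $Y$ are the same up to $o(1)$.

Write $\E_S$ and $\mathbb P_S$ for this conditional law. H\"older's inequality gives
\[
\E_S|Y|\ge(\E_SY^2)^{3/2}(\E_SY^4)^{-1/2}=3^{-1/2}-o(1).
\]
Since $\E_SY=o(1)$, the negative part of $Y$ has mean at least $\frac14$. By the Cauchy--Schwarz inequality, $\mathbb P_S(Y\le-\frac18)\ge\frac1{100}$.

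Finally, $h(u)\le R+D\le2/\sqrt n$, and $|u\cdot s|\le\theta\sqrt{2/n}$ on $S$. So every $s\in S$ with $Y(s)\le-\frac18$ satisfies
\[
\sgn(u\cdot s)\,m(u)\cdot s=h(u)\,|u\cdot s|+\frac{|v|\,Y(s)}{\sqrt n}\le\Big(\frac{2\sqrt2}{24}-\frac18\Big)\frac{c_1}{\sqrt{nN}}<0 .
\]
Hence $\eps\ge c\theta/200$, as required. \qed

\section{Main result 2: data that are not normalized}\label{sec:rigid}

When the norms of the objects vary, many symmetric measures have a ball as their zonoid. Exact stability still forces full symmetry.

\begin{thm}\label{thm:rigid}
Let $\mu$ be a probability measure on $\R^n$ with finite second moment and with no mass on any hyperplane through the origin. The following are equivalent:
\begin{enumerate}
\item $\Delta_0=0$, that is, perfect accuracy is never lost;
\item $\Delta=0$, that is, accuracy never decreases;
\item the symmetrization $\frac12(\mu(E)+\mu(-E))$ of $\mu$ is rotation invariant.
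\end{enumerate}
\end{thm}

\begin{proof}
Assume (3). Identity \eqref{eq:tanh} does not require normalization, and both integrands in it are even in $s$. So we may replace $\mu$ there by its symmetrization. This gives $2\dot w=R'u-k'(w)w$, with $R'>0$ and $k'$ a bounded scalar function. Hence $w(t)=Aw(t_0)+Bu$ with $A>0$ and $B\ge0$, which proves (2). Clearly (2) implies (1). Now assume (1).

\emph{Step 1: the labeling determines its direction.} Let $\nu$ be the image under $s\mapsto s/|s|$ of the probability measure proportional to $|s|\,d\mu$. The signed means of $\nu$ and $\mu$ differ by a positive constant factor. By Lemma \ref{lem:first}, $\eps(\mu)=0$, and so $\eps(\nu)=0$. Also $b(\nu)=0$. Lemmas \ref{lem:dense} and \ref{lem:round} give $D(\nu)=0$. Thus $m(u)$ is a fixed positive multiple of $u$ for all unit vectors $u$. In particular, distinct unit vectors give labelings that differ on a set of positive measure.

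\emph{Step 2: the loss of a perfect classifier depends only on its norm.} Let
\[
F(w)=\int\log\big(1+e^{-|w\cdot s|}\big)\,d\mu(s).
\]
Start \eqref{eq:flow} at $w\ne0$, with labels $\sgn(w\cdot s)$. By dominated convergence, $F$ is differentiable at $w$ and the initial velocity is $-\nabla F(w)$. By (1) the accuracy stays equal to $1$, so by Step 1 the trajectory stays on the ray through $w$. Hence $\nabla F(w)$ is parallel to $w$ for all $w\ne0$, and $F$ is radial.

\emph{Step 3: deconvolution.} Put $\Psi(x)=e^x/(1+e^{e^x})$. For a unit vector $u$,
\[
-\frac{d}{dx}F(e^xu)=\int\Psi\big(x+\log|u\cdot s|\big)\,d\mu(s).
\]
So the convolution of $\Psi$ with the law of $-\log|u\cdot s|$ does not depend on $u$. The function $\Psi$ is positive and decays exponentially in both directions. Its Fourier transform is therefore analytic and not identically zero, so it has only isolated real zeros. Characteristic functions are continuous, and it follows that the law of $|u\cdot s|$ does not depend on $u$. Thus $\int\cos(w\cdot s)\,d\mu$ is a radial function of $w$. It is the characteristic function of the symmetrization, which proves (3).
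\end{proof}

\appendix
\section{Remaining proofs}\label{app}

We use two published results.

\medskip
\noindent\textbf{Packing} (Haussler \cite{Ha}). \emph{Let a family of sets have VC dimension at most $d$, let $P$ be a probability measure, and let $0<\eta\le1$. A subfamily whose pairwise symmetric differences have $P$-measure at least $\eta$ has at most $(C/\eta)^d$ members, with $C$ absolute.}

\medskip
\noindent\textbf{Partial coloring} (Lovett and Meka \cite{LM}, with their tolerance sent to zero by compactness). \emph{Let $x\in[-1,1]^q$. Let finitely many $v_l\in\R^q$ and $c_l\ge0$ satisfy $\sum_le^{-c_l^2/16}\le q/16$. Then there is $x'\in[-1,1]^q$, with at least $q/2$ coordinates equal to $\pm1$, such that $|(x'-x)\cdot v_l|\le c_l|v_l|$ for all $l$.}

\medskip
Put $y_u(s)=1$ if $u\cdot s>0$, and $y_u(s)=-1$ otherwise.

\subsection{Proof of Lemma \ref{lem:random}}

We use symmetrization, Dudley's integral and the bounded differences inequality; see \cite{Ve}. Let $\mathcal N$ be a $\frac12$-net of $\Sp$ with at most $5^n$ points, and let $\chi_i$ be independent random signs. Symmetrization gives
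\[
\E D\le\frac4N\,\E\max_{a\in\mathcal N}\Xi_a,\qquad \Xi_a=\sup_u\sum_i\chi_i\,y_u(s_i)\,a\cdot s_i .
\]
Condition on the sample, and let $\Lambda$ be the largest eigenvalue of $\sum_is_is_i^T$. The sets $\{u\cdot s>0\}$ have VC dimension $n$. The packing bound with $P(s_i)\propto(a\cdot s_i)^2$ and Dudley's integral give $\E_\chi\Xi_a\le C\sqrt{n\Lambda}$.

Changing $\chi_i$ changes $\Xi_a$ by at most $2|a\cdot s_i|$. So $\Xi_a-\E_\chi\Xi_a$ is subgaussian with variance parameter $\Lambda$, and $\E_\chi\max_a\Xi_a\le C\sqrt{n\Lambda}$. The matrix $\sum_i(s_is_i^T-I/n)$ has expected squared Frobenius norm at most $N$. Hence $\E\Lambda\le N/n+\sqrt N\le2N/n$, and the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:design}}

Put $d=n-1\ge2$. Constants here depend on $n$. We claim that any unit vectors $s_1,\dots,s_{2M}$ admit signs $x_i=\pm1$ with $\sum_ix_i=0$ and
\begin{equation}\label{eq:color}
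\Big|\sum_ix_i\,y_u(s_i)\,s_i\Big|\le CM^{\frac12-\frac1{2d}}\qquad\text{for all }u\text{ with }u_n\ne0 .
\end{equation}

Start from $x=0$, and call an index $i$ active if $|x_i|<1$. Suppose that $q\ge32$ indices are active, and consider the sign vectors $(y_u(s_i))_i$ on these indices. We may scale $u$ so that $u_n=\pm1$. For each of these two values, the sets $\{u\cdot s>0\}$ have VC dimension at most $d$.

For $j=0,1,\dots$, let $\mathcal N_j$ be a maximal family of these sign vectors with pairwise Hamming distances greater than $2^{-j}q$. We stop at the first $j$ with $2^{-j}q<1$, for which $\mathcal N_j$ contains all of them. By the packing bound, $|\mathcal N_j|\le C2^{jd}$. For $j\ge1$, assign to each $y\in\mathcal N_j$ a parent $y'\in\mathcal N_{j-1}$ at distance at most $2^{1-j}q$. For $j=0$, put $y'=0$. The \emph{vectors of level $j$} are
\[
\big((y_i-y_i')\,s_i\cdot e_l\big)_i\in\R^q,\qquad y\in\mathcal N_j,\quad 1\le l\le n .
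\]
There are at most $C_22^{jd}$ of them, and each has norm at most $3\sqrt{2^{-j}q}$. Every vector $(y_u(s_i)\,s_i\cdot e_l)_i$ is a sum of one vector from each level.

Define the real number $j_1$ by $C_22^{j_1d}=q/128$. Give level $j$ the threshold $c_j\ge0$ defined by
\[
c_j^2=32\,d\log2\cdot\max\{j-j_1,0\},
\]
and give the all-ones vector the threshold $0$. The sum in the partial coloring theorem is at most
\[
1+\frac q{128}\sum_j2^{-d|j-j_1|}\le1+\frac q{32}\le\frac q{16}.
\]
So we can at least halve the number of active indices while keeping $\sum_ix_i=0$. For every $u$, this changes the sum in \eqref{eq:color} by at most
\[
C\sum_{j>j_1}c_j\sqrt{2^{-j}q}\le C\sqrt{2^{-j_1}q}\le Cq^{\frac12-\frac1{2d}} .
\]
Repeat until fewer than $32$ indices are active. Since $d\ge2$, the changes are dominated by a geometric series. The sum of the remaining active $x_i$ is an integer with the same parity as their number. They can therefore be rounded to $\pm1$ without changing their sum, at a cost of at most $64$. This proves \eqref{eq:color}.

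Keeping the $M$ points with $x_i=1$ changes the signed mean by at most $CM^{-\frac12-\frac1{2d}}$ for almost every $u$. By Lemma \ref{lem:random}, for large $K$ there are $2^KN$ points in general position with $D\le1/N$. Halve this set $K$ times. The resulting $N$ points are in general position and satisfy $|m(u)-Ru|\le CN^{-\frac12-\frac1{2d}}$ for almost every unit vector $u$. The bound extends to all regular $u$, since $m$ is locally constant there. \qed

\subsection{Proof of Proposition \ref{prop:deep}}

Choose $a\in\R^n$ such that the numbers $a\cdot s$, $s\in T$, are distinct. Choose $\beta_0$ below all of them, and $\beta_1,\dots,\beta_{N-1}$ in the gaps between them. Let the first layer compute the $N$ functions $|a\cdot s-\beta_j|$. On $T$, their span together with the constants contains each $\max\{a\cdot s-\beta_j,0\}$. By triangularity it contains every function on $T$.

Put $p(s_0)=1/\mu(s_0)$ and $q(s_0)=y(s_0)$. For $s\ne s_0$, put $p(s)=1$ and $q(s)=-y(s)$. Then $\int pqy\,d\mu=\mu(s_0)>0$. For $\Lambda>0$ and $0\le\eta<1$, choose the remaining layers as follows.
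\begin{itemize}
\item The second layer has outputs $z_1=\Lambda p$, $z_2=2+q$ and $z_3=2+y$ on $T$.
\item The third layer has outputs $z_1'=|\alpha_1z_1+z_2-2|$ and $z_2'=|z_3|$, where the weight $\alpha_1$ equals $0$.
\item The outputs are $X_1=|z_1'+\eta(z_2'-2)|$ and $X_2=1$.
\end{itemize}
No argument of an absolute value vanishes on $T$, so the loss is smooth near these parameters. We have $\delta X=\eta$ on all of $T$.

Take $\eta=0$ and put $f=X_1-X_2$. Then $\partial f/\partial\alpha_1=\Lambda pq$. All other partial derivatives of $f$ are independent of $\Lambda$, because the weights leaving $z_1$ and $z_2'$ are zero. The initial velocity is $\dot\alpha=\frac12\int y\,\nabla f\,d\mu$. So, as $\Lambda\to\infty$,
\[
\frac d{dt}\,\delta X(s,\alpha(t))\Big|_{t=0}=\tfrac12\Lambda^2\mu(s_0)\,p(s)q(s)y(s)+O(1).
\]
Fix a large $\Lambda$ and then a small $t>0$. At that time $\delta X$ is positive at $s_0$ and negative at every other object. By continuous dependence on the initial parameters, the same holds for small $\eta>0$, and then the initial accuracy is $1$. \qed

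\end{document}
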